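# Beyond Attribute Trees: The LGG Closure of Unordered Trees in Output-Polynomial Time, and the Complexity of Mining Frequent Closed Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arimura and Uno showed that frequent closed patterns can be mined in output-polynomial time from attribute trees, in which siblings carry distinct labels. Their method rests on the uniqueness of the least general generalization (lgg), which fails once labels repeat. We study their model, where frequency counts root occurrences, for arbitrary labeled unordered trees. First, we show that the closure of the data subtrees under pairwise lggs can be listed in output-polynomial time. This family contains all closed trees, and equals the set of closed trees for attribute trees. The main tool is an incremental polynomial time algorithm for the maximal common lower bounds of two multisets over a finite poset. Second, if at most $d\ge2$ siblings share a label, we list the $N$ frequent closed trees of a database of size $n$ in $(N+1)^d n^{O(1)}$ time. The exponent $d$ is optimal under the Strong Exponential Time Hypothesis. If $d$ is unbounded and the threshold is part of the input, no output-polynomial time algorithm exists unless P = NP.

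**Keywords:** closed pattern mining, unordered tree, least general generalization, output-sensitive algorithm, conditional lower bound.

## 1 Introduction

A pattern is *closed* if it cannot be enlarged without losing an occurrence. Closed patterns determine the frequencies of all patterns, so one would like to find them in *output-polynomial time*, that is, in time polynomial in the sizes of the input and the output.

Arimura and Uno [1] achieved this for *attribute trees*, and proposed it as a first step towards general trees and graphs. Two attribute trees have at most one lgg, obtained by intersecting their sets of label paths. However, repeated sibling labels are common in semi-structured data. In the experiment of [1], repeated fields such as the authors of a paper had to be pruned. With repeated labels, two trees can have exponentially many lggs, and many different matchings of their children can yield the same one.

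In this paper, we keep the model of [1] and remove the restriction on labels. We obtain the following results.

1. **Least general generalizations.** For every database of labeled unordered trees, the lggs of all pairs of data subtrees can be listed in output-polynomial time. So can the *lgg closure*, obtained by taking pairwise lggs repeatedly (Theorem 2). It contains every closed tree, and possibly other trees. If only the lggs of two given roots count as output, the problem is output-polynomial for height two, but not for height three unless P = NP (Theorem 3).

2. **Frequent closed trees.** If at most $d\ge2$ siblings share a label, the $N$ frequent closed trees can be listed in $(N+1)^d n^{O(1)}$ time for any threshold (Theorem 4). This covers all trees of bounded degree.

3. **Optimality.** With the threshold as part of the input, the exponent $d$ is optimal for each $d\ge2$ under the Strong Exponential Time Hypothesis (SETH). Under this hypothesis, the polynomial time per pattern of [1] is therefore possible only for $d=1$. For unbounded $d$ there is no output-polynomial time algorithm unless P = NP, even for height two (Theorem 5).

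The first result needs most of the work. Its core is an operation, called *interval expansion*, that builds a new solution from pieces of at most three known solutions and one network flow.

**Related Works:** Closed tree miners such as CMTreeMiner [4] and DRYADE [16] come without output-polynomial guarantees. Balcázar, Bifet and Lozano [2] studied the set of lggs of two trees under the name *intersection* and gave algorithms for it. We know of no output-polynomial bound for these algorithms. Droschinsky et al. [5] list the common subtree isomorphisms of *maximum size*, whereas we list distinct *maximal* patterns.

Kimelfeld and Kolaitis [8] proved that maximal frequent subgraph mining is hard already for two unlabeled trees. Komoto, Kurita and Ono [10] studied unlabeled trees of small height. For closed unordered trees, they obtained polynomial delay at height two and hardness relative to hypergraph dualization at height three. Both papers count the data trees that contain a pattern. We count root occurrences, so that the child subtrees of an output are again outputs. This difference makes our positive results possible.

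Our multiset problem is related to listing the maximal common independent sets of two matroids [9, 11]. There a solution can only grow by adding an element, while here an element can also be replaced by a larger one. Our tight sets are those of classical matching theory [6]. The lower bounds use the time-out argument of Lawler et al. [11] and the splitting of variables into groups, as in Pătraşcu and Williams [14]. Conditional lower bounds on output exponents for other problems appear in [3, 12].

**Organization of This Paper:** Section 2 gives the definitions, and Section 3 relates closed trees to lggs. Section 4 develops interval expansion and proves the first result. Section 5 proves the other two, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Unordered Trees and Generalization

A *tree* is a nonempty rooted unordered tree with labeled nodes, taken up to isomorphism. Its *height* is the number of edges on a longest path from the root. Its *child subtrees* are the full subtrees at the children of the root. We write $\rho(T_1,\dots,T_k)$ for the tree with root label $\rho$ and child subtrees $T_1,\dots,T_k$.

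We write $S\preceq T$, and call $S$ a *generalization* of $T$, if some injection from the nodes of $S$ to those of $T$ preserves the root, the labels and the parent-child relation. This is a partial order, decidable in polynomial time by bipartite matching [13]. For a nonempty set $\mathcal S$ of trees, $Lgg(\mathcal S)$ is the set of maximal common generalizations of its members, called their *lggs* after Plotkin [15].

### 2.2 Databases and Closed Patterns

A *database* $\mathcal D$ is a forest with $n$ nodes, and $D_v$ is its full subtree at node $v$. Its *multiplicity* is the largest number of equally labeled children of a node. Attribute trees are the case of multiplicity at most one. For a nonempty node set $O$, let $Lgg(O)=Lgg(\{D_v: v\in O\})$.

The *occurrence set* of a tree $T$ is $Occ(T)=\{v: T\preceq D_v\}$. For a threshold $\sigma\ge1$, the tree $T$ is *frequent* if $|Occ(T)|\ge\sigma$. A tree that occurs in $\mathcal D$ is *closed* if no $T'\succ T$ has the same occurrence set. We write $\mathcal C_\sigma$ for the set of frequent closed trees.

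The definition in [1] also excludes trees $T'$ that contain $T$ below the root. This makes no difference, because $T$ then occurs strictly below a deepest occurrence of $T'$.

## 3 Characterization of Closed Trees

In this section, we collect the properties of lggs that survive the loss of uniqueness.

**Lemma 1.** *A tree $T$ is closed iff $T\in Lgg(O)$ for some nonempty node set $O$. In that case $T\in Lgg(Occ(T))$.*

*Proof:* By definition, $T$ is closed iff $T\in Lgg(Occ(T))$. If $T\in Lgg(O)$, then $O\subseteq Occ(T)$, so $T$ is also maximal for $Occ(T)$. □

**Lemma 2.** *Let $Q$ be a child subtree of $T\in Lgg(S_1,\dots,S_k)$. Then $Q\in Lgg(Q_1,\dots,Q_k)$ for some child subtrees $Q_i$ of $S_i$. In particular, the child subtrees of a member of $\mathcal C_\sigma$ belong to $\mathcal C_\sigma$.*

*Proof:* Embed $T$ in each $S_i$, and let $Q_i$ be the child subtree that receives $Q$. If $Q$ were not maximal for $Q_1,\dots,Q_k$, enlarging it would give a larger common generalization than $T$. The second claim follows from Lemma 1, since distinct nodes have distinct children. □

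**Definition 1.** The set of *pair lggs* of $\mathcal D$ is $\mathcal P=\bigcup_{u,v}Lgg(D_u,D_v)$. The *lgg closure* $\mathcal L$ is the smallest set that contains every $D_v$ and includes $Lgg(S,T)$ for all $S,T\in\mathcal L$.

**Lemma 3.** *We have $\mathcal P\subseteq\mathcal C_1\subseteq\mathcal L$, and $\mathcal C_1=\mathcal L$ for attribute trees. The child subtrees of a member of $\mathcal L$ belong to $\mathcal L$.*

*Proof:* The first inclusion is Lemma 1. For the second, we show $Lgg(O)\subseteq\mathcal L$ by induction on $|O|$. If $T\in Lgg(O)$ and $|O|\ge2$, take $v\in O$ and $S\in Lgg(O\setminus\{v\})$ with $T\preceq S$. Then $T\in Lgg(S,D_v)$.

For attribute trees lggs are unique [1, Lemma 9]. Hence an lgg of the lggs of $O$ and $O'$ is the lgg of $O\cup O'$, which is closed. The last claim follows from Lemma 2 by induction on the construction of $\mathcal L$. □

The second inclusion can be strict. The data trees $\rho(c(a,b))$ and $\rho(c(a),c(b))$ have the lggs $\rho(c(a))$ and $\rho(c(b))$, whose own lgg $\rho(c)$ is not closed.

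## 4 Output-Polynomial Time Algorithm for the LGG Closure

In this section, we first solve a problem on multisets, which describes one level of the trees. We return to trees in Section 4.5.

### 4.1 The Multiset Problem and Possible Approaches

Let $(P,\le)$ be a finite poset. For a multiset $x$ over $P$ and $U\subseteq P$, we write $x|U$ for the restriction of $x$ to $U$, and $x(U)$ for its size. The symbols $+$, $-$ and $\subseteq$ count multiplicities.

A *lift* of $x$ into $x'$ is an injection $\varphi$ from the copies in $x$ to the copies in $x'$ with $\varphi(p)\ge p$. We write $x\preceq x'$ if a lift exists. An *upset* is an upward closed subset of $P$. By Hall's theorem,
$$x\preceq x'\iff x(U)\le x'(U)\ \text{ for every upset } U.$$

Fix two multisets $y$ and $z$, given as lists. We call $x$ *feasible* if $x\preceq y$ and $x\preceq z$. The problem is to list the set $Max(y,z)$ of $\preceq$-maximal feasible multisets.

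*Example 1.* Take a graph with vertex set $V$ and nonadjacent vertices $\alpha,\beta$. Let $P$ consist of its vertices and edges, with each edge below its two ends. Let $y=V-\alpha$ and $z=V-\beta$. Then $Max(y,z)$ consists of $V-\alpha-\beta$ and, for each $\alpha$–$\beta$ path, the edges of the path together with the vertices outside it. Indeed, if the edges of a feasible multiset do not connect $\alpha$ and $\beta$, it lifts into $V-\alpha-\beta$. Otherwise their component is a tree, whose edges off the path can be replaced by vertices.

This example rules out two natural approaches. A search by small local changes fails, since a solution can be far from all others. Building up $y$ one element at a time also fails, since adding $\alpha$ to $y$ can reduce exponentially many solutions to one.

### 4.2 Tight Sets and Intervals

Let $s\in\{y,z\}$ and $x\preceq s$. An upset $U$ is *$s$-tight* for $x$ if $x(U)=s(U)$. The function $s(U)-x(U)$ is additive and nonnegative on upsets, so tight sets are closed under union and intersection.

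We write $p\to_s p'$ *in $x$* if every $s$-tight set that contains $p$ contains $p'$. This relation is reflexive and transitive, and $p\le p'$ implies $p\to_s p'$. An element is *$s$-loose* if it lies in no $s$-tight set. Otherwise $cl_s(p)$ denotes the smallest $s$-tight set containing it.

**Lemma 4.** *Let $x\preceq s$.*

1. *Let $\varphi$ lift $x$ into $x'\preceq s$, and let $U$ be $s$-tight for $x$. Then $U$ is $s$-tight for $x'$, and $\varphi$ sends no copy from outside $U$ into $U$. If $x\subseteq x'$, then $x|U=x'|U$.*
2. *For $p\in x$ and $r>p$, we have $x-p+r\preceq s$ iff $r\to_s p$ in $x$.*
3. *If $c\subseteq x$ and $c+q\preceq s$, then deleting at most one copy from $x$ gives a multiset $x'\supseteq c$ with $x'+q\preceq s$.*

*Proof:* For (1), $\varphi$ maps $x|U$ into $x'|U$, and $x'(U)\le s(U)=x(U)$. For (2), Hall's condition fails exactly when a tight set contains $r$ and avoids $p$. For (3), no deletion is needed if $q$ is loose. Otherwise $U=cl_s(q)$ satisfies $c(U)<s(U)=x(U)$. Delete a copy in $(x-c)|U$. It lies in every tight set that contains $q$, so Hall's condition holds after adding $q$. □

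**Definition 2.** For $g\preceq z$ and $a,b\in P$, the *interval* $I_g(a,b)$ is the set $\{p\in P: a\to_z p\to_z b\text{ in }g\}$. With $I=I_g(a,b)$, the *splice* of $g$ into a multiset $x$ is
$$x[g;a,b]=x|(P\setminus I)+g|I .$$

An interval may be large, but it is named by two elements. The next lemma says that it depends only on a part of $g$.

**Lemma 5.** *Let $A\subseteq B$ be $z$-tight for both $g$ and $g'$, and let $g$ and $g'$ agree on $B\setminus A$. If $a\in B$ and $b\notin A$, then $I_g(a,b)=I_{g'}(a,b)\subseteq B\setminus A$.*

*Proof:* The relation $a\to_z p$ forces $p\in B$, and $p\to_z b$ forces $p\notin A$. Now let $p\in B$ and $p'\notin A$. If a tight set $U$ contains $p$ and avoids $p'$, so does the tight set $(U\cap B)\cup A$. An upset between $A$ and $B$ is tight for $g$ iff it is tight for $g'$. Hence $p\to_z p'$ holds in $g$ iff it holds in $g'$. □

A feasible multiset $u$ is *rigid* if no $u-p+r$ with $p\in u$ and $r>p$ is feasible. Let $u$ be rigid, let $f\in u$, and let $\varphi$ lift $u-f$ into a feasible multiset. A copy $m$ in $u-f$ is an *$s$-mover* if $\varphi(m)\not\to_s m$ in $u$. In that case $\varphi(m)$ is not $s$-loose in $u$.

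**Lemma 6 (Chain lemma).** *A copy $m$ that is neither a $y$-mover nor a $z$-mover satisfies $\varphi(m)=m$. For each $s$, the $s$-movers can be numbered $m_1,\dots,m_\ell$ so that, with $a_i=\varphi(m_i)$,*
$$m_\ell\to_s a_\ell\to_s m_{\ell-1}\to_s\cdots\to_s m_1\to_s a_1\to_s f\quad\text{in }u.$$

*Proof:* The first claim follows from rigidity and Lemma 4(2).

Let $U$ be $s$-tight for $u$. Since $s(U)=u(U)$, the lift sends at most one copy from outside $U$ into $U$, and none unless $f\in U$. Taking $U=cl_s(\varphi(m))$ for a mover $m$ gives $\varphi(m)\to_s f$.

For two movers $m,m'$, the tight set $cl_s(\varphi(m))\cup cl_s(\varphi(m'))$ must contain $m$ or $m'$. Thus $\varphi(m')\to_s m$ or $\varphi(m)\to_s m'$. The relation "$\varphi(m')\to_s m$" on movers is irreflexive by definition. It is transitive because $m'\to_s\varphi(m')$. Hence it is a strict total order, which gives the numbering. □

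### 4.3 Interval Expansion

Let $X\subseteq Max(y,z)$ be a nonempty set of known solutions. A multiset is *covered* if it lifts into a member of $X$. A *$k$-edit* of a multiset is obtained by at most $k$ insertions or deletions of single copies. A *candidate* is a 5-edit of a splice $x[g;a,b]$ with $x,g\in X$ and $a,b\in P$.

**Definition 3 (Interval expansion).** The set $Exp(X)$ consists of all feasible candidates and all multisets $h$ produced by the following procedure. It is run for every feasible candidate $w$, every $x'\in X$, all $a,m,a',f\in P$, and every choice of $v$ in step (iii).

- (i) Let $A$ be the largest $z$-tight set for $w$, and let $w^\circ=z|A+(w+m)|(P\setminus A)$. Stop unless $w^\circ\preceq z$.
- (ii) Let $R=w^\circ|I_{w^\circ}(a,m)$.
- (iii) Let $v\preceq y$ be a 2-edit of $x'$ or of $x'[w^\circ;a',f]$. Let $Y$ be the smallest $y$-tight set for $v$ that contains all elements of $R$. Stop if there is none.
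- (iv) Find one feasible $h$ with $R\subseteq h$, $v|Y\subseteq h$ and $h(A)=z(A)$, if one exists.

The idea is that $R$ is a piece of an unknown solution. The conditions on $Y$ and $A$ prevent its elements from being enlarged. Every solution above $h$ then contains $R$ as an interval, from which a later splice can retrieve it.

**Lemma 7.** *$Exp(X)$ is computable in $|X|^3(|P|+|y|+|z|)^{O(1)}$ time.*

*Proof:* There are $|X|^3|P|^{O(1)}$ runs. To compute tight sets for $x\preceq s$, fix a lift $\varphi$ of $x$ into $s$. Draw an arc $p\to p'$ whenever $p\le p'$, and an arc $\varphi(p)\to p$ for each copy $p$ in $x$. A set is tight iff no arc leaves it and it contains no unused copy of $s$. So steps (i)–(iii) reduce to matching and reachability.

Step (iv) is an integral flow problem with lower bounds. Each copy in $y$ supplies at most one unit, and each copy in $z$ absorbs at most one. For each $p\in P$ there is an arc carrying $h(p)$ units, with lower bound the larger multiplicity of $p$ in $R$ and $v|Y$. This arc is fed by the copies in $y$ that are at least $p$, and it feeds the copies in $z$ that are at least $p$. Each copy in $z|A$ must absorb one unit, and may receive it only from some $p\in A$. □

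### 4.4 Completeness of Interval Expansion

**Lemma 8.** *If $X\ne Max(y,z)$, then some member of $Exp(X)$ is not covered.*

*Proof:* Suppose that $X\neq Max(y,z)$ and that all members of $Exp(X)$ are covered. Among the uncovered feasible multisets of minimum size, let $u$ be $\preceq$-maximal. Then $u$ is nonempty and rigid, and $u-f$ is covered for every $f\in u$. Arrows, closures and looseness refer to $u$ unless stated otherwise.

An *$s$-source* of a nonempty multiset $c$ is an element $f\in c$ such that $p\in c$ and $p\to_s f$ imply $f\to_s p$. Sources exist because $\to_s$ is a finite preorder. Let $q_0$ be a $y$-source of $u$, let $K=\{p\in u:p\to_y q_0\}$, and let $q$ be a $z$-source of $K$. Then $q$ is also a $y$-source of $u$, and $K$ contains every $y$-loose element of $u$.

Let $\varphi$ lift $u-q$ into some $x\in X$. It has no $y$-mover, since $m\to_y\varphi(m)\to_y q$ would give $q\to_y m$ and so $\varphi(m)\to_y m$. Number its $z$-movers $m_1,\dots,m_\ell$ as in Lemma 6, with images $a_1,\dots,a_\ell$. Then
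$$x=u-q+\sum_{i\le\ell}(a_i-m_i)+E_0,$$
where $E_0$ consists of the copies outside the image of $\varphi$.

The multiset $u-q+E_0$ is feasible. Apply Lemma 4(3) with $c=u-q$, first for $y$ and then for $z$. This deletes at most two copies from $E_0$ and leaves a multiset $E$ such that $u^+=u+E$ is feasible. For $0\le j\le\ell$, define
$$w_j=u^+-q+\sum_{i\le j}(a_i-m_i).$$
Each $w_j$ lifts into $x$, so it is feasible.

We show by downward induction that **each $w_j$ is a 4-edit of a splice $x[g;a,b]$ with $g\in X$**. Then $u^+=w_0+q$ is a feasible candidate. Hence it is covered, and so is $u$, a contradiction.

For $j\ge\ell-1$, the multiset $w_j$ is a 4-edit of $x=x[x;a,b]$. Now let $1\le j<\ell$, and assume the statement for $w_j$. We follow the procedure of Definition 3 with $w=w_j$, $a=a_\ell$ and $m=m_j$.

*Step (i).* The set $A_0=cl_z(a_j)$ contains $q$, $a_1,\dots,a_j$ and $m_1,\dots,m_{j-1}$, but not $m_j$. Hence, for every upset $U\supseteq A_0$,
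$$u^+(U)=w_j(U)+\begin{cases}1&\text{if }m_j\in U,\\0&\text{otherwise.}\end{cases}\tag{1}$$
By Lemma 4(1), $A_0$ is $z$-tight for $u^+$. By (1) it is $z$-tight for $w_j$, so $A_0\subseteq A$. Since $u^+\preceq z$, equation (1) then shows that $A$ avoids $m_j$ and is $z$-tight for $u^+$. Conversely, if $U$ is $z$-tight for $u^+$ and avoids $m_j$, then $U\cup A_0$ is $z$-tight for $w_j$, so $U\subseteq A$. Therefore
$$p\notin A\iff p\to_z m_j\ \text{ in }u^+.\tag{2}$$

Outside $A$, the multisets $w^\circ$, $w_j+m_j$ and $u^+$ agree. Thus, for every upset $U$,
$$w^\circ(U)=z(U\cap A)+u^+(U\cup A)-z(A)\le z(U),$$
and step (i) succeeds. The same formula shows that every set containing $A$ that is $z$-tight for $u^+$ is $z$-tight for $w^\circ$.

Suppose that $p$ is not $z$-loose and $b\notin A$. Apply Lemma 5 to $u,u^+$ with the sets $\emptyset\subseteq cl_z(p)$, and to $u^+,w^\circ$ with the sets $A\subseteq A\cup cl_z(p)$. We obtain
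$$I_u(p,b)=I_{u^+}(p,b)=I_{w^\circ}(p,b),\ \text{ and }u,u^+,w^\circ\text{ agree on this interval.}\tag{3}$$

*Step (ii).* Let $I=I_u(a_\ell,m_j)$. By (3), this step computes $R=u|I$, which contains $m_j$. By (2) and (3), $I$ is the closure of $a_\ell$ in $u^+$ with $A$ removed. So $B=A\cup I$ is $z$-tight for $u^+$, and $I=B\setminus A$.

*Step (iii).* No $p\in R$ is $y$-loose. Otherwise $p\in K$, and $p\to_z m_j\to_z q$ would give $q\to_z p$. Then $a_j\to_z q\to_z p\to_z m_j$, although $m_j$ is a $z$-mover. So we may define $Y^*=\bigcup_{p\in R}cl_y(p)$. We find choices for which step (iii) yields $Y=Y^*$ and $v|Y=u|Y$.

Let $f$ be a $y$-source of $R$, and let $\psi$ lift $u-f$ into some $x'\in X$. No $y$-mover $e$ of $\psi$ lies in $Y^*$. Indeed, $p\to_y e\to_y\psi(e)\to_y f$ with $p\in R$ would give $f\to_y p$, and so $\psi(e)\to_y e$.

We next construct a multiset $v_0$ with
$$v_0-f\preceq x'\quad\text{and}\quad u|Y^*\subseteq v_0.\tag{4}$$
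If $\psi$ has no $z$-mover, it fixes every copy in $(u-f)|Y^*$, and we take $v_0=x'+f$.

Otherwise, number its $z$-movers $m'_1,\dots,m'_t$ as in Lemma 6, with images $a'_1,\dots,a'_t$. The interval $I'=I_u(a'_t,f)$ contains $f$, all $a'_i$, and all $m'_i$ except $m'_t$. Since $f\notin A$, equation (3) allows us to set
$$v_0=x'[w^\circ;a'_t,f]+m'_t=x'|(P\setminus I')+u|I'+m'_t .$$
The lift $\psi$ sends every $z$-mover into $I'$. It also sends every other copy $e$ in $(u-f)|I'$ into $I'$, because $e\to_z\psi(e)\to_z e$. Together with the identity on $x'|(P\setminus I')$, this lifts $v_0-f$ into $x'$. Outside $I'$, every copy in $u|Y^*$ other than $m'_t$ is fixed by $\psi$, and so is present in $x'$. This proves (4).

Apply Lemma 4(3) to $v_0-f\preceq y$, with $c=u|Y^*-f$ and added element $f$. It shows that deleting at most one copy from $v_0$ gives $v\preceq y$ with $u|Y^*\subseteq v$. This $v$ is one of the choices in step (iii). By Lemma 4(1), $v$ and $u$ agree on $Y^*$, so they have the same $y$-tight sets inside $Y^*$. Hence $Y=Y^*$ and $v|Y=u|Y$.

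*Step (iv).* The multiset $u^+$ satisfies all the conditions, so some $h$ is found. By assumption, $h$ lifts into some $g\in X$. The following sets are tight for $h$.

- Every subset of $Y$ that is $y$-tight for $u$ is $y$-tight for $h$, since $u|Y\subseteq h$.
- Every set $U$ with $A\subseteq U\subseteq B$ that is $z$-tight for $u^+$ is $z$-tight for $h$, since $h(U)\ge z(A)+R(U)=u^+(U)$.

Let $p\in R$ and $r>p$. As $Y$ and $B$ are upsets containing $p$, both contain $r$. Since $u$ is rigid, some $y$-tight or $z$-tight set $U$ for $u$ contains $r$ and avoids $p$. Then $U\cap Y$, or respectively $(U\cap B)\cup A$, is tight for $h$, contains $r$ and avoids $p$. By Lemma 4(1), the lift of $h$ into $g$ cannot send $p$ to $r$.

Therefore $R\subseteq g$. The sets $A$ and $B$ are $z$-tight for $g$, so $g(I)=z(B)-z(A)=|R|$ and $g|I=R$. Lemma 5, applied to $g$ and $u^+$, now gives $I_g(a_\ell,m_j)=I$. Thus
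$$x[g;a_\ell,m_j]=x|(P\setminus I)+R .$$

Finally, $w_{j-1}$ agrees with $u^+$ outside $A$, so it agrees with $R$ on $I$. The interval $I$ contains $m_j,\dots,m_{\ell-1}$ and $a_{j+1},\dots,a_\ell$. Hence, outside $I$, the multiset $w_{j-1}$ agrees with $w_\ell+m_\ell-a_j$. As $w_\ell$ is a 2-edit of $x$, the multiset $w_{j-1}$ is a 4-edit of $x[g;a_\ell,m_j]$. This completes the induction. □

### 4.5 Algorithm

For a feasible $h$, let $Complete(h)$ repeatedly add an element, or replace an element by a larger one, as long as feasibility can be kept. This takes at most $|y||P|$ steps. The result is maximal, since a lift into a strictly larger feasible multiset would provide another step.

```
Algorithm MAXMEET(P, y, z)
1  x := Complete(empty multiset); output x; X := {x}.
2  While Exp(X) has a member h that is not covered do:
3      x := Complete(h); output x; X := X ∪ {x}.
```

**Theorem 1.** *MAXMEET lists $Max(y,z)$ without duplicates. After $i$ outputs, it produces the next one or halts within $(i+1)^3(|P|+|y|+|z|)^{O(1)}$ time.*

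*Proof:* Each output is maximal. It is new because $h$ is not covered. Lemma 8 gives completeness, and Lemma 7 gives the time bound. □

We now return to trees. Let $S$ and $T$ have the same root label $\rho$, since otherwise they have no lgg. Let $y$ and $z$ be their multisets of child subtrees. Let $P$, ordered by $\preceq$, consist of these subtrees and all members of $Lgg(S',T')$ for $S'\in y$ and $T'\in z$.

**Lemma 9.** *$Lgg(S,T)=\{\rho(x):x\in Max(y,z)\}$.*

*Proof:* We have $\rho(x)\preceq\rho(x')$ iff $x\preceq x'$. In any common generalization of $S$ and $T$, each child subtree can be enlarged to an lgg of the two child subtrees that receive it. So every common generalization lies below $\rho(x)$ for some feasible $x$ over $P$. □

**Theorem 2.** *For every database of labeled unordered trees, the set $\mathcal P$ of pair lggs can be listed in $(n+|\mathcal P|)^{O(1)}$ time, and the lgg closure $\mathcal L$ in $(n+|\mathcal L|)^{O(1)}$ time.*

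*Proof:* For $\mathcal P$, process the $n^2$ pairs of nodes bottom-up, using Lemma 9 and Theorem 1. Each poset used and each set of lggs produced is a subset of $\mathcal P$, and all trees involved have at most $n$ nodes.

For $\mathcal L$, start with the trees $D_v$. For each pair $S,T$ of trees found, compute $Lgg(S,T)$ in the same way over their pairs of nodes, and store the results in canonical form. By Lemma 3, all intermediate trees belong to $\mathcal L$. At most $|\mathcal L|^2$ pairs are processed. □

Theorem 2 counts the lggs of inner nodes as output. The next theorem shows that this is necessary from height three on.

**Theorem 3.** *For labeled trees $S,T$ of height at most two, $Lgg(S,T)$ can be listed in output-polynomial time. For height three this is impossible unless P = NP.*

*Proof:* Two trees of height at most one have at most one lgg. So for height two, the poset of Lemma 9 has polynomial size and Theorem 1 applies.

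For height three, take a CNF formula with variables $\xi_1,\dots,\xi_\nu$ and no tautological clause. For $A=(A_1,\dots,A_\nu)$ with $A_j\subseteq\{0,1\}$, let $Q(A)=c(\xi_1(A_1),\dots,\xi_\nu(A_\nu))$, where the members of $A_j$ are leaves. We regard an assignment $\alpha$ as a tuple of singletons. For a clause $C$, let $A^C_j$ be the set of values of $\xi_j$ that make no literal of $C$ true.

Let $S=\rho(Q(\{0,1\},\dots,\{0,1\}))$. Let $T$ have root $\rho$, a child subtree $Q(A^C)$ for each clause, and one more child subtree $c(\xi_1(0),\xi_1(1),\dots,\xi_\nu(0),\xi_\nu(1))$.

The common generalizations are the trees below some $\rho(Q(A^C))$ or some $\rho(Q(\alpha))$. Moreover, $Q(\alpha)\preceq Q(A^C)$ iff $\alpha$ falsifies $C$. So the formula is unsatisfiable iff every lgg has the form $\rho(Q(A^C))$.

Run an output-polynomial time algorithm for the time it needs when there is at most one output per clause. If it does not halt, the formula is satisfiable. If it halts, its output decides the question. □

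## 5 The Complexity of Mining Frequent Closed Trees

In this section, the threshold $\sigma$ is part of the input, and the output is exactly $\mathcal C_\sigma$. Let $N=|\mathcal C_\sigma|$.

### 5.1 Algorithm for Bounded Multiplicity

We build closed trees bottom-up from smaller ones, an approach also taken in [16]. Each child label is treated separately.

An *$a$-bundle* is a tree in which all children of the root, if there are any, have label $a$. For a tree $T$, let $T^a$ be the bundle formed by its root and its child subtrees with root label $a$. Then $S\preceq T$ iff $S^a\preceq T^a$ for all labels $a$, and so $Occ(T)=\bigcap_a Occ(T^a)$.

An $a$-bundle is *$O$-maximal* if it is maximal among the $a$-bundles that occur at every node of $O$. This can be tested in polynomial time by trying all additions of one leaf. We have
$$T\in Lgg(O)\iff T^a\text{ is }O\text{-maximal for every label }a.\tag{5}$$
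A bundle $B$ is *useful* if it is frequent and $Occ(B)$-maximal.

**Lemma 10.** *Frequent trees have at most $N$ distinct occurrence sets. For each label $a$, the useful $a$-bundles are exactly the trees $T^a$ with $T\in\mathcal C_\sigma$.*

*Proof:* A frequent tree $S$ lies below some $T\in Lgg(Occ(S))$. This $T$ is closed and has the same occurrence set.

If $T\in\mathcal C_\sigma$, then $T^a$ is $Occ(T)$-maximal by (5). It is therefore maximal for the larger set $Occ(T^a)$. Conversely, given a useful $a$-bundle $B$, choose an $Occ(B)$-maximal bundle for every other label and identify the roots. By (5) and Lemma 1, the result is in $\mathcal C_\sigma$. □

**Theorem 4.** *For a database of multiplicity at most $d$, where $d\ge2$, and any $\sigma\ge1$, the set $\mathcal C_\sigma$ can be listed in $(N+1)^d n^{O(1)}$ time.*

*Proof:* Start with $\mathcal K=\emptyset$ and perform $n$ rounds. In each round, do the following for every root label $\rho$. All labels range over those in $\mathcal D$.

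1. For each label $a$, form all $a$-bundles with root $\rho$ whose child subtrees are a multiset of at most $d$ members of $\mathcal K$. Let $\mathcal B_a$ be the set of useful ones.
2. Let $\mathcal O$ initially contain only the set of all nodes labeled $\rho$. For each label $a$ in turn, replace $\mathcal O$ by the family of sets $O\cap Occ(B)$ of size at least $\sigma$, for $O\in\mathcal O$ and $B\in\mathcal B_a$.
3. For each $O\in\mathcal O$, add to $\mathcal K$ every tree obtained by choosing one $O$-maximal member of each $\mathcal B_a$ and identifying the roots.

By (5), every tree added is in $\mathcal C_\sigma$.

Conversely, suppose that all child subtrees of $T\in\mathcal C_\sigma$ are in $\mathcal K$. Since $T$ occurs in $\mathcal D$, each $T^a$ has at most $d$ child subtrees. So step 1 finds every $T^a$, step 2 finds $Occ(T)$, and step 3 finds $T$. By Lemma 2 and induction on height, $\mathcal K=\mathcal C_\sigma$ after $n$ rounds.

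Step 1 tests at most $(N+1)^d$ bundles per label. By Lemma 10, $|\mathcal B_a|\le N$. Every set kept in step 2 is the occurrence set of a frequent tree, because the bundles combined have different child labels. So at most $N$ sets are kept. In step 3, each $O$ yields at most $N$ trees. Steps 2 and 3 therefore take $(N+1)^2n^{O(1)}$ time. □

### 5.2 Matching Lower Bounds

SETH [7] implies that, for every $\gamma<1$, satisfiability of CNF formulas with $\nu$ variables and $k$ clauses cannot be decided in $2^{\gamma\nu}(\nu+k)^{O(1)}$ time.

**Theorem 5.**

1. *Fix $d\ge2$ and $0<\varepsilon\le1$. Under SETH, no algorithm lists $\mathcal C_\sigma$ in $(N+1)^{d-\varepsilon}n^{O(1)}$ time for all thresholds and all databases of multiplicity at most $d$.*
2. *Unless P = NP, no algorithm lists $\mathcal C_\sigma$ in output-polynomial time for all thresholds and all databases of height two.*

*Proof:* (1) Choose $\delta>0$ with $\gamma=(1+\delta)(1-\varepsilon/d)<1$. Then choose constants $b,t$ with $\binom{2t}{t}\ge2^b$ and $2t\le(1+\delta)b$.

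Take a CNF formula with $\nu$ variables and $k\ge1$ clauses. After adding dummy variables, split the variables into $r\le\nu/b+d$ blocks of size $b$, where $d$ divides $r$. Give block $j$ its own set $J_j$ of $2t$ labels, called *items*. Let each $t$-subset of $J_j$ encode an assignment to block $j$, so that every assignment has a code. Partition the set $J$ of all items into groups $G_1,\dots,G_d$, each the union of $r/d$ of the sets $J_j$.

For a clause $C$, let $\mathcal A_C$ consist of all sets $(G_i\setminus J_j)\cup B$ such that $B\subseteq J_j\subseteq G_i$ and either $|B|=t-1$ or $B$ encodes an assignment that satisfies $C$. Let $h=\lceil\log_2(r4^t)\rceil$, so that $|\mathcal A_C|\le2^h$. We use the following trees, where $\rho$ and $c$ are new labels.

- For $A\subseteq J$, the tree $\pi(A)$ is a path of $h+1$ nodes labeled $c$. Its last node has the members of $A$ as leaf children.
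- $T(A)=\rho(\pi(A\cap G_1),\dots,\pi(A\cap G_d))$. Note that $T(A)\preceq T(A')$ iff $A\subseteq A'$.
- The *selector* of $C$ is a complete binary tree of height $h$ with all nodes labeled $c$. Each bottom node receives a set from $\mathcal A_C$ as its leaf children, and every set is used.
- $D_C$ has root $\rho$. Its child subtrees are the selector of $C$ and $d-1$ copies of $\pi(J)$.

The database consists of all $D_C$ and $M$ copies of $T(J)$, where $M$ is one more than the total size of the trees $D_C$. Set $\sigma=M+k$. The database has polynomial size and multiplicity at most $d$.

*Patterns with a root label other than $\rho$.* A frequent pattern must occur in $T(J)$. So it is a single item, or a path of at most $h+1$ nodes labeled $c$ with a subset of one $G_i$ attached at its end. There are at most $2^{2tr/d}\nu^{O(1)}$ such patterns.

*Patterns with root label $\rho$.* Such a pattern is frequent iff it generalizes $T(J)$ and every $D_C$. If $A$ is its set of items, then $T(A)$ lies above it and is still frequent. This holds because each data root has $d$ child subtrees, and $\pi(\emptyset)$ fits into every one of them. So the frequent closed patterns with root $\rho$ are the maximal frequent trees $T(A)$.

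Call $A$ *deficient* if $|A\cap J_j|<t$ for some $j$. We have $T(A)\preceq D_C$ iff one of its $d$ child subtrees fits into the selector, that is, iff some $A\cap G_i$ is contained in a member of $\mathcal A_C$. This holds iff $A$ is deficient or some $A\cap J_j$ encodes an assignment that satisfies $C$. Hence the formula is satisfiable iff $\mathcal C_\sigma$ contains a tree $T(A)$ with $A$ not deficient.

There are at most $r4^t$ maximal deficient sets. So if the formula is unsatisfiable, then
$$N\le 2^{(1+\delta)\nu/d}\,\nu^{O(1)}.$$
Run the supposed algorithm for the time it needs with this many outputs, which is $2^{\gamma\nu}(\nu+k)^{O(1)}$. If it does not halt, the formula is satisfiable. Otherwise its output decides the question. This contradicts SETH.

(2) Use the same construction with $b=t=1$, $d=r=\nu$ and $h=0$. Replace the selector of $C$ by separate child subtrees $\pi(A)$, one for each $A\in\mathcal A_C$. All data trees now have height two.

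Each data root still has at least $d$ child subtrees that accept $\pi(\emptyset)$. Also, $T(A)\preceq D_C$ iff one child subtree of $T(A)$ fits into one of the new subtrees. So the analysis above applies. Since $2^{2tr/d}=4$, an unsatisfiable formula gives only polynomially many outputs. The same time-out argument then decides satisfiability in polynomial time. □

## 6 Conclusion

We showed that output-polynomial computation of the lgg closure does not depend on the uniqueness of lggs. It is possible for all labeled unordered trees. For frequent closed trees with a given threshold, we showed that the multiplicity of sibling labels governs the complexity. Under SETH, it is exactly the exponent of the output size.

Two questions remain open. First, for unbounded multiplicity we can list both $\mathcal P$ and $\mathcal L$ in output-polynomial time, but we do not know whether this holds for the set $\mathcal C_1$ between them. Theorem 5 uses large thresholds and does not answer this. Second, our algorithms store their outputs, unlike that of [1], and we do not know whether polynomial space suffices. We have not tried to optimize the polynomial in Theorem 1, whose degree is too large for practical use.
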